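# Match Policies by Distance: A Short Proof of the Half-Threshold Guarantee for Iterative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse policies in reinforcement learning (RL) can be trained jointly, by population-based training (PBT), or one after another, by iterative learning (ITR). Fu et al. proved that ITR with diversity threshold $\delta/2$ earns at least the total reward of PBT with threshold $\delta$. Existing proofs order policies by reward and then count those that the greedy choices exclude. We order them by *distance* instead. One triangle inequality then shows that the $i$-th PBT policy is an admissible answer in the $i$-th ITR iteration, and the theorem follows by summation. The proof needs no pigeonhole principle, covering argument, case distinction, or contradiction. We also give a short, self-contained proof of the other theorem of Fu et al., the convergence rate of their algorithm SIPO.

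## 1 Introduction

An RL task often has several good solutions that behave very differently. A natural goal is therefore to find $M$ policies with large total reward and pairwise distances at least $\delta$. PBT attacks this problem jointly. ITR is greedy: it repeatedly takes the best policy that is far from those already taken.

One greedy choice can rule out several good policies, so ITR needs a quality guarantee. The main theorem of Fu et al. [4, Thm. 4.1] provides one: once its threshold is halved, ITR loses no reward relative to PBT.

We prove this theorem by letting each ITR policy, in turn, claim the nearest unclaimed PBT policy. Every policy left unclaimed is at least $\delta$ away from the claimed one and is no closer to the ITR policy. It is therefore at least $\delta/2$ away from the ITR policy and remains admissible. So each ITR policy claims a policy that it could have chosen itself, and earns at least as much.

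Fu et al. also bound the convergence rate of SIPO, which solves each ITR iteration by two-timescale gradient descent ascent (GDA). They obtain this rate by citing Lin et al. [8], whose analysis divides time into blocks. We prove the same rate directly, without blocks. Our two proofs are independent of each other, and neither invokes a result from [4] or [8].

## 2 Related Work

**The half-threshold guarantee.** The original proof [4] sorts both populations by reward and supposes that the conclusion fails. It locates the first prefix on which PBT wins and deduces that ITR has excluded every policy in that prefix. The pigeonhole principle then puts two PBT policies in one open ball of radius $\delta/2$, a contradiction. The closest other argument we know is the bicriteria analysis of greedy weighted independent sets by Fahrbach et al. [3, Lemma B.1]. It also uses the order of the weights, and it accounts separately for optimal points that are and are not covered by the greedy balls.

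**Metric arguments.** The factor of two has a classical source: a point cannot be within less than $\delta/2$ of two points that are $\delta$ apart. This fact underlies the greedy algorithms for clustering [5] and dispersion [9]. Assigning each arrival to the nearest free point is the greedy rule of online metric matching [6]. Discarding one element of an optimal solution per greedy step is the usual pattern of an exchange argument. Our contribution is to use the matching rule to choose the discarded element, which makes counting unnecessary.

**Two-timescale GDA.** Lin et al. [8] combine the Moreau-envelope method of Davis and Drusvyatskiy [2] with a bound on the average suboptimality of the dual variable. For that bound, they freeze a dual maximizer over each block of iterations, estimate the drift within the block, and tune the block length. Boţ and Böhm [1] also compare with earlier maximizers, and obtain a better dependence on the initial dual gap for alternating GDA. We keep the envelope step of [2, 8] and replace the block argument by telescoping the dual gap itself. Potentials containing this gap are used for GDA with a strongly concave perturbation, for example by Li et al. [7].

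## 3 Preliminary

**Notation:** $\Pi$ is a set of policies, $J:\Pi\to\mathbb R$ is the expected return, and $D$ is a diversity measure on pairs of policies. We fix a population size $M$ and a threshold $\delta$.

**Population-Based Training (PBT):** A population of $M$ policies is *feasible* if its members are pairwise at least $\delta$ apart. The PBT value is

$$
T_1=\sup\Big\{\sum_{i=1}^M J(\pi_i)\;:\;D(\pi_i,\pi_j)\ge\delta\ \text{ for all } i\ne j\Big\}. \tag{1}
$$

**Iterative Learning (ITR):** With the halved threshold, iteration $i=1,\dots,M$ selects

$$
\tilde\pi_i\in\arg\max\big\{J(\pi)\;:\;D(\pi,\tilde\pi_j)\ge\delta/2\ \text{ for all } j<i\big\}. \tag{2}
$$

We call a policy *admissible in iteration $i$* if it satisfies these constraints. As in [4], the maxima in Eq. (2) are assumed to be attained. Ties may be broken arbitrarily. The ITR value is $T_2=\sum_{i=1}^M J(\tilde\pi_i)$.

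## 4 Analysis of Iterative Learning

### 4.1 Indexing the Population: By Reward or by Distance?

We begin with a 1-D example. Take the three policies $0,3,4$ on the real line, with returns $2,3,1$ respectively, and let $M=2$ and $\delta=4$. The only feasible population is $\{0,4\}$. ITR selects $3$ and then $0$.

Listed by decreasing reward, the population is $(0,4)$. Its second member is not admissible in the second iteration, since it lies too close to $3$. This is why a proof based on reward order has to look for some other admissible member by counting.

If the member nearest to $3$ comes first, the list is $(4,0)$, and each member is admissible in its own iteration. The same rule works for every feasible population.

**Theorem 4.1.** *Let $D$ be a metric. The members of any feasible population can be indexed as $\pi_1,\dots,\pi_M$ so that $J(\pi_i)\le J(\tilde\pi_i)$ for every $i$. In particular, $T_2\ge T_1$.*

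The last assertion is [4, Thm. 4.1], under the same hypotheses. The complete proof is the single paragraph in App. A.1.

### 4.2 Practical Remark

The indexing rule never looks at $J$, so $\pi_i$ is admissible in iteration $i$ however well or badly the earlier iterations were solved. Consequently, if iteration $i$ falls short of its optimal value by at most $\epsilon_i$, the same proof gives $T_2\ge T_1-\sum_i\epsilon_i$.

The proof also uses only symmetry and the triangle inequality. It therefore covers measures that give distance zero to distinct policies, such as the Wasserstein distance between state occupancies.

## 5 Convergence of SIPO

Fix an iteration $i$ with earlier outputs $\pi_1^\star,\dots,\pi_{i-1}^\star$, and identify a policy with its parameter $x\in\mathbb R^n$. For threshold $\delta$, set $c_j(x)=\delta-D(x,\pi_j^\star)$. SIPO works with the problem

$$
\min_x\max_{\lambda\in Y}L(x,\lambda),\qquad L(x,\lambda)=-J(x)+\langle\lambda,c(x)\rangle,\qquad Y=[0,\Lambda]^{i-1}.
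$$

Starting from $x_0\in\mathbb R^n$ and $\lambda_0\in Y$, the GDA updates analyzed in [4] are

$$
x_{t+1}=x_t-\eta_\pi\nabla_xL(x_t,\lambda_t),\qquad
\lambda_{t+1}=P_Y\big(\lambda_t+\eta_\lambda c(x_t)\big), \tag{3}
$$

where $P_Y$ is the Euclidean projection onto $Y$.

**Theorem 5.1.** *(Informal) If $J$ is bounded and $L$ is smooth and Lipschitz in $x$, then Eq. (3) with suitable learning rates reaches an $\epsilon$-stationary point within $O(\epsilon^{-6})$ steps.*

App. A.2 contains the formal statement and its proof.

**Remark:** When the multiplier is far from optimal, the next ascent step gains a substantial amount. These gains reduce the dual gap, and the slowly moving policy can rebuild that gap only slowly. The gap must therefore be small on average.

## 6 Conclusion

Indexing a PBT population by proximity to the ITR outputs reduces the half-threshold guarantee to one triangle inequality and a sum. The convergence rate of SIPO follows from two telescoping sums.

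**Limitations:** We simplify the proofs without improving the factor $1/2$ or the rate. As in [4], the convergence result concerns exact gradients. It guarantees approximate stationarity at some iterate, which is weaker than the global optimality required in Eq. (2).

**Future Directions:** It would be useful to know whether the argument without blocks also recovers the known rates for stochastic gradients.

## A Proofs

### A.1 Proof of Theorem 4.1

**Theorem 4.1.** *Let $D$ be a metric. The members of any feasible population can be indexed as $\pi_1,\dots,\pi_M$ so that $J(\pi_i)\le J(\tilde\pi_i)$ for every $i$. In particular, $T_2\ge T_1$.*

*Proof.* For $j=1,\dots,M$ in turn, let $\pi_j$ be a member nearest to $\tilde\pi_j$ among those not yet indexed. If $j<i$, then $\pi_i$ was available when $\pi_j$ was chosen, so

$$
\delta\;\le\; D(\pi_i,\pi_j)\;\le\; D(\pi_i,\tilde\pi_j)+D(\pi_j,\tilde\pi_j)\;\le\;2\,D(\pi_i,\tilde\pi_j).
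$$

Thus $\pi_i$ is admissible in iteration $i$, and $J(\pi_i)\le J(\tilde\pi_i)$ by Eq. (2). Summing over $i$ shows that every feasible population has total reward at most $T_2$. $\square$

### A.2 Proof of Theorem 5.1

We use the two assumptions of [4]. The second is imposed there for all $\lambda\ge0$, but we need it only on $Y$.

**Assumption A.1.** $J$ takes values in $[0,1]$.

**Assumption A.2.** For each $\lambda\in Y$, the function $L(\cdot,\lambda)$ is $\zeta$-Lipschitz and has an $l$-Lipschitz gradient, where $\zeta,l>0$.

Let $\Phi(x)=\max_{\lambda\in Y}L(x,\lambda)$. Then $\Phi$ is $\zeta$-Lipschitz and $\Phi+\frac l2\|\cdot\|^2$ is convex, since both properties pass to maxima. By strong convexity, the problem defining the Moreau envelope

$$
\psi(x)=\min_z\big\{\Phi(z)+l\|z-x\|^2\big\}
$$

has a unique minimizer $\hat x$. We call $x$ *$\epsilon$-stationary* if $2l\|x-\hat x\|\le\epsilon$. This is the notion of [8] used in [4], where it is expressed through $\nabla\psi(x)=2l(x-\hat x)$.

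Define

$$
G_t=2l\|x_t-\hat x_t\|,\qquad g_t=\Phi(x_t)-L(x_t,\lambda_t)\ge0,\qquad C_1=\psi(x_0)-\inf\psi,\qquad C_2=g_0.
$$

The constants $C_1$ and $C_2$ are those of [8, Thm. 4.8]. The first is finite because $\Phi\ge L(\cdot,0)\ge-1$. Let $R=\Lambda\sqrt i$, which bounds the diameter of $Y$. The rate in [4] suppresses the dependence on $i$, so $R=\Theta(\Lambda)$ in its notation.

**Theorem 5.1.** *Let Assumptions A.1 and A.2 hold. Take $\eta_\lambda>0$ and $0<\epsilon\le R\sqrt{l/\eta_\lambda}$, and set $\beta=\eta_\lambda\epsilon^4/(400\,l^2R^2)$. If $T$ is a positive integer and*

$$
0<\eta_\pi\le\frac{\beta}{4\zeta^2},\qquad T\ge\frac{8C_1}{\eta_\pi\epsilon^2}+\frac{2C_2}{\beta},
$$

*then $\frac1T\sum_{t=0}^{T-1}G_t^2\le\epsilon^2$. In particular, with $\eta_\lambda=\Theta(1/l)$ and $\eta_\pi=\beta/(4\zeta^2)=\Theta\big(\epsilon^4/(l^3\zeta^2R^2)\big)$, an $\epsilon$-stationary point is reached within*

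$$
O\!\left(\frac{l^3\zeta^2R^2C_1}{\epsilon^6}+\frac{l^3R^2C_2}{\epsilon^4}\right)
$$

*steps.*

*Proof.* **Dual step.** Let $d_t=\lambda_{t+1}-\lambda_t$, and let

$$
a_t=\langle c(x_t),d_t\rangle=L(x_t,\lambda_{t+1})-L(x_t,\lambda_t)
$$

be the gain of the ascent step. The projection in Eq. (3) satisfies

$$
\eta_\lambda\langle c(x_t),\mu-\lambda_{t+1}\rangle\le\langle d_t,\mu-\lambda_{t+1}\rangle\qquad\text{for all }\mu\in Y.
$$

Taking $\mu=\lambda_t$ gives $\|d_t\|^2\le\eta_\lambda a_t$. Taking $\mu$ to maximize $L(x_t,\cdot)$ gives $\eta_\lambda(g_t-a_t)\le R\|d_t\|$. Hence $a_t\ge0$ and

$$
g_t\le a_t+R\sqrt{a_t/\eta_\lambda}. \tag{4}
$$

Both $\Phi$ and $L(\cdot,\lambda_{t+1})$ are $\zeta$-Lipschitz, and $\|x_{t+1}-x_t\|\le\eta_\pi\zeta$. Therefore

$$
g_{t+1}\le\Phi(x_t)-L(x_t,\lambda_{t+1})+2\eta_\pi\zeta^2=g_t-a_t+2\eta_\pi\zeta^2.
$$

Telescoping and using $g_T\ge0$, we get $\frac1T\sum_{t<T}a_t\le C_2/T+2\eta_\pi\zeta^2\le\beta$. By Eq. (4) and concavity of the square root,

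$$
\frac1T\sum_{t<T}g_t\le\beta+R\sqrt{\beta/\eta_\lambda}=\beta+\frac{\epsilon^2}{20\,l}. \tag{5}
$$

**Primal step.** This is the envelope computation of [2, 8]. Write $v_t=\nabla_xL(x_t,\lambda_t)$ and $r_t=\|\hat x_t-x_t\|$. By the definitions of $\Phi$ and $\hat x_t$, we have $L(\hat x_t,\lambda_t)\le\Phi(\hat x_t)\le\Phi(x_t)-lr_t^2$. Smoothness then gives

$$
\langle v_t,\hat x_t-x_t\rangle\le L(\hat x_t,\lambda_t)-L(x_t,\lambda_t)+\tfrac l2r_t^2\le g_t-\tfrac l2r_t^2.
$$

Using $z=\hat x_t$ in the definition of $\psi(x_{t+1})$, we obtain

$$
\psi(x_{t+1})\le\Phi(\hat x_t)+l\|\hat x_t-x_t+\eta_\pi v_t\|^2
\le\psi(x_t)+2l\eta_\pi g_t-\tfrac{\eta_\pi}{4}G_t^2+l\eta_\pi^2\zeta^2.
$$

Telescoping and applying Eq. (5) yields

$$
\frac1T\sum_{t<T}G_t^2
\le\frac{4C_1}{\eta_\pi T}+8l\Big(\beta+\frac{\epsilon^2}{20\,l}\Big)+4l\eta_\pi\zeta^2
\le\frac{\epsilon^2}{2}+\frac{2\epsilon^2}{5}+9l\beta
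\le\epsilon^2.
$$

The last inequality holds because $\epsilon^2\le lR^2/\eta_\lambda$ implies $l\beta\le\epsilon^2/400$. $\square$
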